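# A Cauchy–Schwarz Proof of the Variance Lower Bound for Glorot-Initialized Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent layer reuses one weight matrix at every step, so its stability depends on the powers of that matrix. Bar, Seleznova, Alexander, Kutyniok and Giryes proved a lower bound on the mean squared size of these powers under complex Glorot initialization, valid at every width and every sequence length. Existing proofs rest on the exact eigenvalue distribution of a Gaussian matrix or on an exact enumeration of permutations. We prove the same bound, with the same constant, by one application of the Cauchy–Schwarz inequality. The proof tests the matrix power against an average of rank-one matrices. It uses only the unitary invariance of the Gaussian distribution and the moments of scalar Gamma variables.

## 1 Introduction

Linear recurrences are a standard component of models for long sequences [10]. Glorot initialization [8] gives their weights variance $1/n$, where $n$ is the width, and this preserves the mean squared signal norm over one step. Over many steps the same matrix $W$ acts repeatedly, and the guarantee is lost.

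Bar et al. [2, Theorem 6.1] quantified the loss. For complex Glorot weights and an independent standard Gaussian input $x$, they showed that

$$
\mathbb E\|W^kx\|_2^2\;\ge\;\frac{n}{k+1}\prod_{d=1}^{k}\Bigl(1+\frac dn\Bigr)
\qquad\text{for all } n\ge1,\ k\ge0 .
$$

The product departs from one when $k$ reaches the order of $\sqrt n$, and grows rapidly afterwards. Their proof takes this product from Ginibre's formula for the eigenvalue density. We show that no information about eigenvalues is needed.

This note contributes the following:

- **A self-contained proof:** We compute two inner products, each by reading off the leading coefficient of a polynomial in one Gaussian variable, and then apply Cauchy–Schwarz (Appendix A.1). The three elementary facts we use are proved in Section 3.3.
- **A geometric source for the growth:** The factorials in the bound come from a single moment of the overlap of two random unit vectors (Section 4.1).

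The inequality is that of [2]. Our contribution is the proof.

## 2 Related Work

We know of two earlier routes to the bound. We describe what each requires, and then credit the tools used here.

**Eigenvalue densities.** The shortest earlier proof that we know is the original one [2]. It uses Schur triangularization to obtain $\|W^k\|_F^2\ge\sum_i|\lambda_i|^{2k}$, integrates against the eigenvalue density [7], and sums the resulting ratios of factorials. Kostlan's theorem on the eigenvalue moduli [9] can replace the integration. In both versions, most of the work lies in the quoted eigenvalue law. Its standard derivation computes the Jacobian of a matrix decomposition and then integrates a squared Vandermonde determinant. Our proof has none of these steps.

**Wick expansions and exact formulas.** Alexeev and Zograf [1] identified the mean squared Frobenius norm of a Gaussian matrix power with a generating polynomial of Hultman numbers. This polynomial has a closed form; see Stanley [13]. Seleznova [11] derived the exact signal energy of the recurrence, which implies the bound. That proof expands the moment over Wick pairings, converts the pairings to commutators of permutations, and applies a cycle-counting formula of Dubach [5]. The formula is in turn obtained from Ginibre eigenvalue laws; see [6, Section 3.1]. Seleznova and Dörnemann [12] relate the same quantity to $\mathbb E|\operatorname{Tr}W^{k+1}|^2$ and also treat higher moments. These works obtain more than the lower bound, and they need exact enumerations to do so. Our proof involves no pairings or permutations.

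**Reproducing kernels and spherical averages.** Extracting the leading coefficient of a polynomial by integrating it against $\bar g^k$ is an instance of the reproducing property of Bargmann's space [3]. The spherical moment (3) below is also classical. It is the reciprocal of the dimension of a space of symmetric tensors, and it is the constant in the Welch bounds [4]. To our knowledge, these tools have not previously been combined to prove the present bound.

## 3 Problem Setup

We fix the model and collect the Gaussian facts needed in the proof.

### 3.1 Linear Recurrent Layer

For inputs $x_0,\dots,x_t\in\mathbb R^n$ and an $n\times n$ weight matrix $W$, put $h_0=x_0$ and

$$
h_t=Wh_{t-1}+x_t=\sum_{k=0}^tW^kx_{t-k}. \tag{1}
$$

We write $A^*$ for the conjugate transpose and $\|A\|_F^2=\operatorname{Tr}(AA^*)$ for the squared Frobenius norm.

### 3.2 Glorot Initialization

A *standard complex Gaussian* $g$ has density $\pi^{-1}e^{-|g|^2}$ on $\mathbb C$. Under *complex Glorot initialization*, $W=G/\sqrt n$, where the entries of $G$ are independent standard complex Gaussians. Under *real Glorot initialization*, the entries of $G$ are independent $\mathcal N(0,1)$ variables.

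### 3.3 Three Elementary Gaussian Facts

**Orthogonality of powers.** In polar coordinates, $|g|^2$ is exponential with mean one, and the phase of $g$ is uniform and independent of it. Hence, for integers $j,k\ge0$,

$$
\mathbb E[g^j\bar g^k]=\begin{cases}k!&\text{if } j=k,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

**Unitary invariance.** A vector of independent standard complex Gaussians has a density that depends only on its norm. Its coordinates in any orthonormal basis are therefore again independent standard complex Gaussians. This applies to $G$, viewed as a vector in $\mathbb C^{n\times n}$ with the Frobenius norm.

**Overlap of unit vectors.** If $u\in\mathbb C^n$ is a unit vector and $v$ is uniform on the unit sphere of $\mathbb C^n$, then for every integer $m\ge1$,

$$
\mathbb E|u^*v|^{2m}=\frac{m!}{n(n+1)\cdots(n+m-1)}. \tag{3}
$$

To see this, write a standard complex Gaussian vector as $z=rv$, with $r=\|z\|_2$ independent of $v$. Since $u^*z$ is a standard complex Gaussian, (2) gives $m!=\mathbb E[r^{2m}]\,\mathbb E|u^*v|^{2m}$. The variable $r^2$ is a sum of $n$ independent exponentials, so it is Gamma distributed and $\mathbb E[r^{2m}]=\Gamma(n+m)/\Gamma(n)$.

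## 4 Growth of Hidden States over Long Sequences

We state the bound at finite width and length, and then recall what it says about the hidden state.

### 4.1 Lower Bound at Finite Width

**Theorem 4.1 (Variance lower bound; Theorem 6.1 of [2]).** *Let $n\ge1$ and $k\ge0$ be integers. If $W\in\mathbb C^{n\times n}$ has the complex Glorot distribution and $x\sim\mathcal N(0,I_n)$ is independent of $W$, then*

$$
\mathbb E\|W^kx\|_2^2\;\ge\;\frac1{n^k}\,\frac{n}{k+1}\,\frac{(n+k)!}{n!}.
$$

The proof is in Appendix A.1. It tests $G^k$ against the average, over unit vectors $u$, of the matrices

$$
(u^*Gu)^k\,uu^* .
$$

Each of these describes a recurrence whose signal is projected onto the line through $u$ at every step. Each has mean squared norm $k!$, and each has inner product $k!$ with $G^k$. Averaging over $u$ keeps the inner product but shrinks the norm, because different directions have small overlap. Cauchy–Schwarz then forces $G^k$ to be large.

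### 4.2 Instability with Growing Width and Length

Let the inputs in (1) be i.i.d. $\mathcal N(0,I_n)$ and independent of $W$. The cross terms in $\mathbb E\|h_t\|_2^2$ vanish, so, as in [2],

$$
\frac1n\,\mathbb E\|h_t\|_2^2\;\ge\;\sum_{k=0}^t\frac1{k+1}\prod_{d=1}^k\Bigl(1+\frac dn\Bigr)\;\ge\;\sum_{k=0}^t\frac1{k+1}\exp\Bigl(\frac{k(k+1)}{2(n+k)}\Bigr).
$$

The second step uses $\log(1+d/n)\ge d/(n+d)\ge d/(n+k)$. For fixed $t$ and $n\to\infty$, both sums tend to a harmonic sum. For $t=\lceil n^{1/2+\epsilon}\rceil$ with $0<\epsilon\le1/2$, the last term alone is at least $\exp(n^{2\epsilon}/4)/(n+1)$.

**Remark 4.2 (Real case).** Seleznova [11] showed that real Glorot weights give at least as much signal energy as complex ones. Theorem 4.1 therefore holds for real weights too. Appendix A.2 verifies this comparison, which is not used in the proof of the theorem.

## 5 Conclusion

The variance lower bound of Bar et al. follows from Cauchy–Schwarz and an explicit test matrix. The dependence among the $k$ factors of $W^k$ causes no difficulty, because each rank-one test sees only the top power of one Gaussian coordinate.

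**Limitations and Future Work.** The proof gives the bound of [2] in full, but it does not give the exact value

$$
\mathbb E\|W^kx\|_2^2=\frac{n(n+1)\cdots(n+k+1)-n(n-1)\cdots(n-k-1)}{n^k(k+1)(k+2)}
$$

from [11]. That value exceeds the bound by a factor of at most $(n+k+1)/(k+2)$. It would be interesting to recover it with a comparably short argument, perhaps using test matrices of higher rank.

## A Proofs and Additional Theory

### A.1 Variance Lower Bound (Theorem 4.1)

Averaging over $x$ gives $\mathbb E\|W^kx\|_2^2=n^{-k}\,\mathbb E\|G^k\|_F^2$. Theorem 4.1 is therefore equivalent to the following statement.

**Theorem (Variance lower bound).** *If $G$ is an $n\times n$ matrix of independent standard complex Gaussians, then for every $k\ge0$,*

$$
\mathbb E\|G^k\|_F^2\;\ge\;\frac{n(n+1)\cdots(n+k)}{k+1}.
$$

*Proof.* Give square-integrable random matrices the inner product $\langle A,B\rangle=\mathbb E\operatorname{Tr}(AB^*)$. For a unit vector $u\in\mathbb C^n$, define

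$$
T_u=(u^*Gu)^k\,uu^* .
$$

Fix unit vectors $u$ and $v$. The matrix $uu^*$ has Frobenius norm one, and the coordinate of $G$ along it is $g=u^*Gu$. By unitary invariance, $G=g\,uu^*+R$, where $g$ is a standard complex Gaussian independent of $R$. Expanding in $g$,

$$
\begin{aligned}
u^*G^ku&=u^*(g\,uu^*+R)^ku=g^k+\cdots,\\
u^*T_vu&=|u^*v|^2\bigl(|u^*v|^2g+v^*Rv\bigr)^k=|u^*v|^{2k+2}\,g^k+\cdots,
\end{aligned}
$$

where the dots stand for powers $g^j$ with $j<k$, with coefficients independent of $g$. Since $\langle A,T_u\rangle=\mathbb E[(u^*Au)\,\bar g^k]$, equation (2) removes these lower powers and leaves

$$
\langle G^k,T_u\rangle=k!,\qquad \langle T_v,T_u\rangle=k!\,|u^*v|^{2k+2}.
$$

Let $T=\int T_u\,du$, where $du$ is the uniform probability measure on the unit sphere. Average the two identities over $u$ and $v$. Fubini's theorem applies because all integrands are bounded by $\|G\|_F^{2k}$. By (3) with $m=k+1$,

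$$
\langle G^k,T\rangle=k!,\qquad \langle T,T\rangle=\frac{k!\,(k+1)!}{n(n+1)\cdots(n+k)}.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E\|G^k\|_F^2\;\ge\;\frac{|\langle G^k,T\rangle|^2}{\langle T,T\rangle}=\frac{n(n+1)\cdots(n+k)}{k+1}.\qquad\blacksquare
$$

### A.2 Real Glorot Initialization

**Proposition A.1 (Real versus complex weights; [11]).** *If $X$ is an $n\times n$ matrix of independent $\mathcal N(0,1)$ variables, then $\mathbb E\|X^k\|_F^2\ge\mathbb E\|G^k\|_F^2$ for every $k\ge0$.*

*Proof.* The function $A\mapsto\|A^k\|_F^2$ is a polynomial with nonnegative coefficients in the entries of $A$ and their conjugates. By independence, the expectation of each monomial factors over the entries. Each factor has the form $\mathbb E[g^a\bar g^b]$ when $A=G$, and $\mathbb E[\xi^{a+b}]$ with $\xi\sim\mathcal N(0,1)$ when $A=X$. If $a\ne b$, the first is zero and the second is nonnegative. If $a=b$, the first is $a!$ and the second is $1\cdot3\cdots(2a-1)\ge a!$. $\blacksquare$
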